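# Saturation of the functional group LASSO: how many functional predictors can be selected

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many predictors the multivariate functional group LASSO can select along its whole solution path. We consider $n$ observations of $p$ independent, identically distributed Gaussian predictors in an infinite-dimensional Hilbert space. When $n/p$ has a positive finite limit, the largest selected model is an explicit fraction of $\min(n,p)$, strictly less than one. When the covariance eigenvalues decay like $k^{-a}$, the path reaches the full model at the sharp threshold $n=p\log p/c_a$, where $c_a=\frac12(a-1)a^{1/(a-1)}$. Near this threshold, the number of predictors omitted at a small penalty is asymptotically Poisson. For Brownian predictors the threshold is $p\log p$, and we obtain the limiting probability in closed form. The group Elastic Net obeys the same laws unless its mixing parameter is within $n^{-1/2+o(1)}$ of ridge regression, and the exponent $1/2$ is sharp.

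**Keywords:** functional predictor selection, group LASSO, Elastic Net, saturation, small ball probability, Poisson limit

## 1. Introduction

Functional data analysis treats a curve as a single observation (Ramsay and Silverman, 2005). In applications such as brain imaging, each subject contributes many curves. A regression method must then choose among predictors that are each infinite dimensional.

For scalar predictors, the range of model sizes offered by the LASSO (Tibshirani, 1996) is well understood. Under a continuous design it selects at most $\min(n,p)$ variables (Tibshirani, 2013), and for a generic response it reaches this number as the penalty vanishes. This ceiling is called saturation, and it was one motivation for the Elastic Net (Zou and Hastie, 2005). For the group LASSO (Yuan and Lin, 2006), there is always a solution with at most $n$ nonzero groups (Liu and Zhang, 2008). For isotropic groups of finite dimension, exact recovery thresholds (Stojnic, 2009; Donoho et al., 2013) and error bounds for interpolators (Chinot et al., 2022) are also available.

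Groups of infinite dimension have been studied by Bach (2008), Roche (2019), Mahzarnia and Song (2021), and Guo et al. (2023, 2026). These works concern estimation and selection when the penalty is large enough to suppress the noise. To our knowledge, the saturation level has not been determined for such groups.

Our motivating example is the procedure of Mahzarnia and Song (2021). They propose the multivariate functional group LASSO (MFG-LASSO), together with an Elastic Net version (MFG-EN) motivated in part by saturation. They tune both on a grid whose smallest penalty is meant to bring every predictor into the model. *Does such a penalty exist?* The usual argument through the least squares fit is unavailable, because a single functional predictor can already interpolate the data.

We answer this question for independent Gaussian predictors with a common law. For Brownian predictors, which their simulations approximate, such a penalty exists with probability tending to one if $n/(p\log p)\to\theta>1$. If instead $\theta<1$, every model on the path omits at least $p^{1-\theta+o(1)}$ predictors, although $n/p\to\infty$. The same holds for the MFG-EN with any fixed mixing parameter below one. These statements follow from a single formula, which expresses the number of omitted predictors through a Gaussian small ball probability.

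The proofs use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). They also use exchangeability arguments of the kind developed for random convex hulls (Efron, 1965; Buchta, 2005) and for sample compression (Campi and Garatti, 2023). The nearest phenomenon known to us is support vector proliferation, in which every observation becomes a support vector once the dimension exceeds $2n\log n$ (Ardeshir et al., 2021). That threshold comes from a Gaussian upper tail and a closed-form estimator. Ours comes from a lower tail in Hilbert space, and the estimator has no closed form on either side of it.

Section 2 defines the functions that enter the results, and Section 3 gives the model. Section 4 describes the dual solution path. The main theorems are in Section 5. Section 6 treats other penalty terms, Section 7 treats Brownian motion, and Section 8 concludes. All proofs are in the appendix.

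## 2. Preliminary and notation

Let $\mathcal H$ be a separable Hilbert space of infinite dimension. Let $Z$ be a centered Gaussian element of $\mathcal H$ with injective covariance operator $\Gamma$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$. The small ball function
$$F(t)=P(\|Z\|\le t),\qquad t>0,$$
is positive, continuous and log-concave (Borell, 1974).

Let $h_1,h_2,\ldots$ be independent standard normal variables. For $z\ge0$, put
$$w_k(z)=\frac{\mu_kz}{1+\mu_kz},\qquad W(z)=\sum_{k\ge1}w_k(z)h_k^2 .$$
Let $z_t$ maximize $W(z)-t^2z$ over $z\ge0$, and define
$$D(t)=E\{W(z_t)-t^2z_t\},\qquad \operatorname{df}(t)=E\,W(z_t).$$
One can read $\operatorname{df}(t)$ as the degrees of freedom used by one functional predictor at threshold $t$.

**Lemma 1.** *The function $\operatorname{df}$ is a continuous decreasing bijection of $(0,\infty)$ onto itself. Denote its inverse by $\tau(\cdot)$.*

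1. *For every $t>0$, we have $\operatorname{df}(t)>1-F(t)$.*
2. *For $\delta>0$, let $\tau=\tau(\delta)$ and $\kappa=\kappa(\delta)=1-D(\tau)/\delta$. Then $0<\kappa<1$ and*
$$D(t)/\delta\ge1-\kappa(2t/\tau-1)\qquad\text{for all }t>0 .$$

Some results assume that, for constants $L>0$ and $a>1$,
$$\mu_k\sim Lk^{-a}.\tag{1}$$
In that case we write
$$I_a=\frac{\pi/a}{\sin(\pi/a)},\qquad d(t)=\Big(\frac{I_a^aL}{at^2}\Big)^{1/(a-1)},\qquad c_a=\frac{a-1}{2}\,a^{1/(a-1)} .$$

**Lemma 2.** *Under (1), as $t\to0$,*
$$\operatorname{df}(t)\sim d(t),\qquad \operatorname{df}(t)-D(t)\sim d(t)/a,\qquad -\log F(t)\sim c_a\,d(t).$$
*Consequently, $\kappa(\delta)\to1/a$ and $-\log F(\tau(\delta))\sim c_a\delta$ as $\delta\to\infty$.*

The asymptotic formula for $\log F(t)$ is classical. Throughout, $C$ denotes a constant that does not depend on $n$ or $p$, and "with high probability" means with probability tending to one.

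## 3. Model description

We observe
$$Y_i=\sum_{j\in\mathcal A}\langle X_i^j,\beta^j\rangle+\epsilon_i,\qquad i=1,\ldots,n.$$
The $X_i^j$, for $i\le n$ and $j\le p$, are independent copies of $Z$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the predictors. The error law, the operator $\Gamma$, the finite active set $\mathcal A$ and its coefficients are fixed while $n,p\to\infty$.

Define $X_j:\mathcal H\to\mathbb R^n$ by $X_jb=(\langle X_i^j,b\rangle)_{i\le n}$. Its adjoint is $X_j^*u=\sum_iu_iX_i^j$. For $\lambda>0$ and $\alpha\in[0,1)$, let $\hat\beta(\lambda)$ minimize
$$\frac1{2n}\Big\|Y-\sum_{j=1}^pX_jb^j\Big\|^2+\lambda(1-\alpha)\sum_{j=1}^p\|b^j\|+\lambda\alpha\sum_{j=1}^p\|b^j\|^2\tag{2}$$
over $\mathcal H^p$. This is the MFG-LASSO when $\alpha=0$ and the MFG-EN otherwise. A minimizer exists by convexity and coercivity. If there are several, the results hold for any choice.

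We study the numbers of omitted predictors,
$$N(\lambda)=\#\{j:\hat\beta^j(\lambda)=0\},\qquad N_{\min}=\min_{\lambda>0}N(\lambda).$$
The largest model on the path has $p-N_{\min}$ predictors. The path contains the full model exactly when $N_{\min}=0$.

## 4. Estimation: the dual path

Put $\ell=n\lambda(1-\alpha)$ and $\omega=\alpha/(1-\alpha)$, and define the scaled residual
$$u(\lambda)=\ell^{-1}\Big(Y-\sum_jX_j\hat\beta^j(\lambda)\Big).$$
Let $\psi(x)=(x-1)_+^2/(4\omega)$. When $\omega=0$, this means that $\psi=0$ on $[0,1]$ and $\psi=\infty$ beyond. Set
$$\Phi(u)=\langle Y,u\rangle-\sum_j\psi(\|X_j^*u\|),\qquad J(u)=\Phi(u)-\frac\ell2\|u\|^2 .$$
We write $u_S$ and $J_S$ for the same objects when the predictors in $S$ are removed and $Y$ is held fixed.

**Lemma 3.** *The vector $u=u(\lambda)$ is the unique maximizer of $J$.*

1. *If $\|X_j^*u\|<1$, then $\hat\beta^j=0$. If $\hat\beta^j=0$, then $\|X_j^*u\|\le1$. The vector $u$ is unchanged when omitted predictors are removed, or when new predictors with $\|X_j^*u\|\le1$ are added.*
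2. *The path $u(\lambda)$ is continuous and tends to $0$ as $\lambda\to\infty$. For $\lambda<\lambda'$,*
$$\|u(\lambda)-u(\lambda')\|^2\le\|u(\lambda)\|^2-\|u(\lambda')\|^2.\tag{3}$$

By (3), the norm is nonincreasing in $\lambda$, and the path has at most one point of any given norm. The next lemma relates this norm to the number of omitted predictors. Let $p_0=p-|\mathcal A|$, and let $N_0(\lambda)$ count the omitted predictors outside $\mathcal A$.

**Lemma 4.**

1. *For fixed $\lambda$, any $S\subseteq\mathcal A^c$ and any interval $\mathcal I\subseteq(0,\infty)$,*
$$P\big(\hat\beta^j=0\text{ for all }j\in S,\ \|u\|\in\mathcal I\big)=E\big[F(1/\|u_S\|)^{|S|};\ \|u_S\|\in\mathcal I\big].$$
2. *For fixed $\lambda$ and $R>0$, we have $P(N\ne N_0,\ \|u\|\ge R)\le C/R$. Hence*
$$P(N>0,\ \|u\|\ge R)\le pF(1/R)+C/R.\tag{4}$$
3. *Let $r>0$ and $0<x\le1$, and let $k\ge0$ and $l\ge1$ be integers. Consider the event that the path has a point $u$ of norm $r$ at which at most $k$ indices $j\notin\mathcal A$ satisfy $\|X_j^*u\|\le x$. Its probability is at most*
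$$\Big(\frac{k+l}{p_0F(x/r)}\Big)^l .$$

Part 1 is an identity of the Efron–Buchta type. Part 3 is an elementary relative of the bounds of Campi and Garatti (2023).

## 5. Asymptotic results

The mixing parameter $\alpha$ may depend on $n$, and $\lambda_n$ denotes a deterministic sequence. We use one assumption on the tuning parameters and two asymptotic regimes.

- **(T)** For some $c\in(0,1/2)$, we have $1-\alpha\ge n^{-1/2+c}$ and $0<\lambda_n\le n^{-1/2-c}$.
- **(R1)** $n/p\to\delta\in(0,\infty)$.
- **(R2)** Condition (1) holds, $n/p\to\infty$, and $n=O(p\log p)$.

Assumption (T) covers every fixed $\alpha\in[0,1)$. It places $\lambda_n$ below $n^{-1/2}$, the scale above which the selection consistency theorems operate. Write
$$\tau_n=\tau(n/p),\qquad \nu_n=pF(\tau_n).$$
The equation $p\operatorname{df}(\tau_n)=n$ says that the predictors together use all $n$ degrees of freedom. It parallels the calibration equation for the scalar LASSO (Bayati and Montanari, 2012).

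We first locate the end of the dual path.

**Lemma 5.** *Assume (T) and either (R1) or (R2), and fix $k$. With high probability,*
$$\big|\,\tau_n\|u_S(\lambda)\|-1\,\big|\le n^{-c/24}$$
*for all $0<\lambda\le n^{-1/2-c}$ and all $S\subseteq\mathcal A^c$ with $|S|\le k$.*

The polynomial accuracy matters, because $F$ is very sensitive to its argument near zero. Together with Lemma 4, it gives the general result.

**Theorem 6.** *Assume (T) and either (R1) or (R2).*

1. *If $\nu_n/\log n\to\infty$, then $N_{\min}/\nu_n\to1$ and $N(\lambda_n)/\nu_n\to1$ in probability.*
2. *If $\nu_n\to\nu\in[0,\infty)$, then $N(\lambda_n)$ converges in distribution to the Poisson law with mean $\nu$.*

The quantity $\nu_n$ does not involve $\beta$, $\sigma$ or $\alpha$, and it is unchanged when $\Gamma$ is multiplied by a constant. The first consequence is the saturation level, for an arbitrary spectrum.

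**Theorem 7.** *Under (T) and (R1),*
$$\frac1p\max_{\lambda>0}\#\{j:\hat\beta^j(\lambda)\ne0\}\longrightarrow P\big(\|Z\|>\tau(\delta)\big)$$
*in probability. The limit is strictly smaller than $\min(1,\delta)$.*

For a scalar Gaussian predictor, the definitions of Section 2 give $\operatorname{df}=1-F$. For $\delta<1$ the formula then returns the classical count $n$. A selected functional predictor uses more than one degree of freedom, so fewer predictors fit. The limit is also below one for every $\delta$, so no sample size proportional to $p$ yields the full model. The next theorem gives the size that does.

**Theorem 8.** *Assume (T) and (1), and let $n/(p\log p)\to\theta\in(0,\infty]$.*

1. *If $c_a\theta<1$, then $N_{\min}=p^{\,1-c_a\theta+o_P(1)}$. In particular, with high probability no $\lambda>0$ selects all the predictors.*
2. *If $c_a\theta>1$, then with high probability $\hat\beta(\lambda_n)$ selects all the predictors.*

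Since $c_a\to0$ as $a\downarrow1$, very rough predictors require a large multiple of $p\log p$ observations.

## 6. Different penalty terms

The results above show that a fixed Elastic Net weight changes neither the saturation level nor the threshold. We now show that the restriction on $\alpha$ in (T) has the right exponent. We also consider the curvature penalty that Mahzarnia and Song (2021) add for smoothing.

**Theorem 9.**

1. *Suppose that $p=O(n)$, $0<\lambda_n\le1$, and $0<1-\alpha\le n^{-1/2-c}$ for some $c>0$. Then $P(N(\lambda_n)=0)\to1$.*
2. *Let $\mathcal H=L^2[0,1]$ and $n\ge2p$, and suppose that the errors have a density. Add $\frac12\lambda_{\rm der}\sum_j\|(b^j)''\|^2$ to (2), with $\lambda_{\rm der}>0$ held fixed. Then, almost surely, all predictors are selected for all sufficiently small $\lambda$.*

Thus the curvature penalty removes the logarithmic factor from the sample size, while a fixed Elastic Net weight does not.

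## 7. Application to Brownian motion

For Brownian motion on $[0,1]$, we have $\mu_k=\{(k-\frac12)\pi\}^{-2}$. Hence $a=2$ and $c_a=1$, and the threshold of Theorem 8 is $n=p\log p$. A second-order expansion of $\operatorname{df}$ gives the critical window.

**Theorem 10.** *Let $Z$ be standard Brownian motion in $L^2[0,1]$. Then*
$$\operatorname{df}(t)=\frac1{8t^2}+\frac14+o(1)\qquad\text{as }t\to0 .$$
*If (T) holds and $n/p=\log p-\frac12\log\log p+x+o(1)$ for some $x\in\mathbb R$, then $N(\lambda_n)$ is asymptotically Poisson with mean $\sqrt{2/\pi}\,e^{1/4-x}$. In particular,*
$$P\big(\hat\beta(\lambda_n)\text{ selects all }p\text{ predictors}\big)\longrightarrow\exp\Big(-\sqrt{2/\pi}\;e^{1/4-x}\Big).$$

Sample sizes of this order occur in practice. The simulations of Mahzarnia and Song (2021) have $p\log p\approx56$ and as few as $80$ training observations. Their fMRI study has $p\log p\approx551$ and at most $464$ training scans. The second comparison indicates only the scale, since brain signals are neither independent nor Brownian.

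## 8. Conclusion

We determined the size of the largest model on the functional group LASSO path, and the sample size at which the path reaches the full model. Both are governed by the small ball probability $F(\tau(n/p))$. Below the threshold, extending the tuning grid toward zero does not bring in all the predictors. The smallest grid value therefore cannot be defined by that requirement.

The proofs use the independence and the common Gaussian law of the predictors, and correlated designs remain open. Also, the Poisson limit concerns a prescribed small penalty. We have not determined the law of $N_{\min}$ inside the critical window.

## Appendix

**Proof of Lemma 1.** Almost surely, $W$ is increasing and strictly concave, with $W(0)=0$, $W(\infty)=\infty$ and $W'(\infty)=0$. Also, $W'(0)=\sum\mu_kh_k^2$ has the law of $\|Z\|^2$. Hence $z_t=0$ if $W'(0)\le t^2$, and otherwise $W'(z_t)=t^2$. The map $t\mapsto z_t$ is continuous, decreases strictly while positive, and tends to infinity as $t\to0$.

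Let $\mathcal E_m=\{x\in\mathbb R^m:\sum_{k\le m}\mu_kx_k^2\le1\}$. Lagrange duality gives
$$\operatorname{dist}^2\big((h_k)_{k\le m},\,t\mathcal E_m\big)=\max_{z\ge0}\Big\{\sum_{k\le m}w_k(z)h_k^2-t^2z\Big\}.\tag{5}$$
As $m\to\infty$, this increases to the finite limit $W(z_t)-t^2z_t$. The distances are $1$-Lipschitz in $h$ and have bounded medians, so Gaussian concentration bounds their second moments. Thus the expectation $D_m(t)$ of (5) increases to $D(t)<\infty$.

The set $\{(x,t):x\in t\mathcal E_m\}$ is convex. Therefore (5) and its limit are convex in $t$. The limit has derivative $-2tz_t$. Convexity justifies differentiation under the expectation, so
$$D'(t)=-2t\,Ez_t,\qquad \operatorname{df}(t)=D(t)-tD'(t)/2<\infty .$$
The bijection property now follows by dominated and monotone convergence. Since $P(z_\tau>0)>0$, both $D(\tau)$ and $Ez_\tau$ are positive, and so $0<\kappa<1$. The inequality in part 2 is the tangent inequality for $D$ at $\tau$, because $\tau D'(\tau)=-2\kappa\delta$.

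For part 1, fix all coordinates except $h_k$. The function $h_k\mapsto h_kw_k(z_t)$ is continuous and piecewise $C^1$. On $\{z_t>0\}$, we have $\partial z_t/\partial h_k=2h_kw_k'/|W''|$. Since $2(w_k')^2=(1-w_k)|w_k''|$, the derivative of the function there is
$$w_k+(1-w_k)\pi_k,\qquad \pi_k=h_k^2|w_k''|/|W''|,$$
with all terms evaluated at $z_t$. The weights $\pi_k$ sum to one, and $w_k\le w_1$. Gaussian integration by parts gives
$$\operatorname{df}(t)=E\Big[\sum_k\{w_k+(1-w_k)\pi_k\};\ z_t>0\Big]\ge E\Big[1+\sum_{k\ge2}w_k;\ z_t>0\Big]>1-F(t).\qquad\blacksquare$$

**Proof of Lemma 2.** Comparison with integrals gives, as $z\to\infty$,
$$EW(z)\sim I_a(Lz)^{1/a},\qquad -\log Ee^{-z\|Z\|^2/2}=\tfrac12\sum_k\log(1+\mu_kz)\sim\tfrac a2I_a(Lz)^{1/a}.$$
We use de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9). If $V\ge0$ and $-\log Ee^{-zV}\sim Kz^{1/a}$, then $-\log P(V\le x)\sim\max_z(Kz^{1/a}-xz)$ as $x\to0$. Therefore
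$$-\log F(t)\sim\tfrac{a-1}2\,(I_a^aL/t^2)^{1/(a-1)}=c_ad(t).$$

Write $d=d(t)$ and $z_0=d/(at^2)$, so that $I_a(Lz_0)^{1/a}=d$. Put
$$U(y)=W(z_0y)/d,\qquad \xi=U-EU,\qquad \hat y=z_t/z_0 .$$
Then $\hat y$ maximizes $U(y)-y/a$, and $EU(y)\to y^{1/a}$ uniformly on $[1/2,2]$.

On this interval, the derivatives of $y\mapsto w_k(z_0y)$ of orders $0,\ldots,4$ are bounded by $Cw_k(z_0)$. So each $\xi^{(i)}(y)$ with $i\le4$ is a centered Gaussian quadratic form with variance $O(1/d)$. Its $m$th absolute moment is then $O(d^{-m/2})$. The bound $\sup|f|\le|f(1)|+\int|f'|$ shows that
$$M=\max_{0\le i\le3}\sup_{[1/2,2]}|\xi^{(i)}|\quad\text{satisfies}\quad EM^m=O(d^{-m/2})\text{ for every }m.\tag{6}$$
On the event $G=\{M\le d^{-1/4}\}$, concavity gives $\hat y\to1$ and $U(\hat y)\to1$ uniformly. By (6), $P(G^c)$ decays faster than every power of $d$.

To control the contribution of $G^c$, take $b\in(1/a,1)$. Then $W(z)\le z^bV$, where $V=\sum\mu_k^bh_k^2$ has all moments. Since $t^2z_t\le W(z_t)$, we obtain
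$$t^2z_t\le W(z_t)\le V(V/t^2)^{b/(1-b)} .$$
By the Cauchy–Schwarz inequality,
$$E[\hat y+U(\hat y);\,G^c]=O(d^{-m})\quad\text{for every }m.\tag{7}$$
Thus $\operatorname{df}(t)=d\,EU(\hat y)\sim d$ and $\operatorname{df}(t)-D(t)=(d/a)E\hat y\sim d/a$. $\blacksquare$

**Proof of Lemma 3.** Let $g(b)=\|b\|+\omega\|b\|^2$, whose convex conjugate is $\psi(\|\cdot\|)$. Dividing (2) by $\lambda(1-\alpha)$ shows that the optimality conditions are
$$X_j^*u\in\partial g(\hat\beta^j),\qquad j=1,\ldots,p .$$
They imply that $\ell u=Y-\sum_jX_j\hat\beta^j$ is a supergradient of $\Phi$ at $u$. Hence $u$ maximizes the strictly concave function $J$. The set $\partial g(0)$ is the closed unit ball, and subgradients at nonzero points have norm at least one. Part 1 follows from these facts and the optimality conditions.

Write $u'=u(\lambda')$ and $\ell'=n\lambda'(1-\alpha)$. Monotonicity of supergradients gives $\langle\ell u-\ell'u',u-u'\rangle\le0$, that is,
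$$\ell\|u-u'\|^2\le(\ell'-\ell)\langle u',u-u'\rangle .$$
Thus $\langle u',u-u'\rangle\ge0$, which is (3). The display also gives $\|u-u'\|\le(\ell'/\ell-1)\|u'\|$. Comparing the minimum of (2) with its value at zero gives $\|u'\|\le\|Y\|/\ell'$. Continuity and the limit follow. $\blacksquare$

**Proof of Lemma 4.**

1) The vector $u_S$ is independent of $(X_j)_{j\in S}$. Given $u_S$, the elements $X_j^*u_S$, $j\in S$, are independent copies of $\|u_S\|Z$. If all predictors in $S$ are omitted, Lemma 3 gives $u=u_S$ and $\max_{j\in S}\|X_j^*u_S\|\le1$. Conversely, if this maximum is below one, then $u=u_S$ and all predictors in $S$ are omitted. The maximum equals one with probability zero, and the identity follows.

2) For $j\in\mathcal A$, choose a unit vector $f$ orthogonal to $\Gamma\beta^j$. The Gaussian vector $X_jf$ is independent of $Y$ and the other predictors, and hence of $u_{\{j\}}$. If $\hat\beta^j=0$, then $u=u_{\{j\}}$ and $|\langle X_jf,u_{\{j\}}\rangle|\le1$. Conditionally on $u_{\{j\}}$, this inner product is normal with variance $\langle f,\Gamma f\rangle\|u_{\{j\}}\|^2$. Summing over $\mathcal A$ gives the bound $C/R$. Part 1 with $|S|=1$ then gives (4).

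3) Call the event $\Omega$, and add $l$ independent inactive predictors. On $\Omega$, given the original data, all of them satisfy $\|X_j^*u\|\le x$ with probability $F(x/r)^l$. In that case $u$ is also the point of norm $r$ on the enlarged path.

For the enlarged data, let $\mathcal S$ be the set of inactive indices with $\|X_j^*u\|\le x$ at the point of norm $r$. Take $\mathcal S$ empty if there is no such point. The law of $\mathcal S$ is invariant under permutations of the $p_0+l$ inactive indices. Therefore
$$P(\Omega)F(x/r)^l\le P\big(|\mathcal S|\le k+l,\ \mathcal S\text{ contains the new indices}\big)\le\frac{\binom{k+l}l}{\binom{p_0+l}l}\le\Big(\frac{k+l}{p_0}\Big)^l.\qquad\blacksquare$$

The proof of Lemma 5 requires the following description of the dual constraints.

**Lemma 11.** *Fix a unit vector $e\in\mathbb R^n$, a nonempty set $T$ of predictors, $t>0$, and $\eta\in[20/\sqrt n,1]$. Each of the following statements holds with probability at least $1-8\exp(-n\eta^2/450)$.*

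1. *If $\gamma\le\min\{2,|T|D(t)/n\}$, then every unit vector $v$ with $\max_{j\in T}\|X_j^*v\|\le t$ satisfies $\langle e,v\rangle^2\le1-\gamma+\eta$.*
2. *If $|T|D(t)/n\le\gamma\le1-\eta$, then some $v$ with $\|v\|\le1$ and $\max_{j\in T}\|X_j^*v\|\le t$ satisfies $\langle e,v\rangle\ge\sqrt{1-\gamma-\eta}$.*

**Proof of Lemma 11.** We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) in the following form. Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For compact sets $\mathcal V,\mathcal W$ and a continuous function $f$, put
$$\Lambda=\min_{v\in\mathcal V}\max_{w\in\mathcal W}\{\langle w,Gv\rangle+f(v,w)\},$$
$$\Lambda'=\min_{v\in\mathcal V}\max_{w\in\mathcal W}\{\|v\|\langle h,w\rangle-\|w\|\langle g,v\rangle+f(v,w)\}.$$
Then $P(\Lambda<s)\le2P(\Lambda'\le s)$ for all $s$. If both sets are convex and $f$ is convex-concave, then also $P(\Lambda>s)\le2P(\Lambda'\ge s)$.

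Keep the first $m$ eigen-coordinates of each predictor. The truncated constraints read $Gv\in\mathcal C$, where $\mathcal C=(t\mathcal E_m)^{|T|}$ and $G$ is an $m|T|\times n$ standard Gaussian matrix. Take $\mathcal W$ to be the unit ball and $f(v,w)=-\max_{y\in\mathcal C}\langle w,y\rangle$. Then $\Lambda=\min_{v\in\mathcal V}\operatorname{dist}(Gv,\mathcal C)$ and $\Lambda'\ge0$. Letting $s\downarrow0$ gives $P(\Lambda=0)\le2P(\Lambda'=0)$. For convex $\mathcal V$, it also gives $P(\Lambda>0)\le2P(\Lambda'>0)$.

Let $R=\operatorname{dist}(h,\mathcal C)$. It is $1$-Lipschitz in $h$, so its variance is at most one, and $ER^2=|T|D_m(t)$. For a unit vector $v$, the inner maximum in $\Lambda'$ is at least $R-|\langle g,v\rangle|$. It equals zero if $\langle g,v\rangle\ge R$. Put $x=\sqrt n\,\eta/15$.

1) We may assume $\gamma\ge\eta$. Let $\mathcal V$ consist of the unit vectors with $\langle e,v\rangle^2\ge1-\gamma+\eta$. Choose $m$ so large that $ER\ge\sqrt{n\gamma}-2$. Outside an event of probability at most $4e^{-x^2/2}$,
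$$R\ge\sqrt{n\gamma}-2-x,\qquad\|g\|\le\sqrt n+x,\qquad|\langle g,e\rangle|\le x .$$
Since $\sqrt n\,\eta\ge20$, every $v\in\mathcal V$ then satisfies
$$|\langle g,v\rangle|\le x+(\sqrt n+x)\sqrt{\gamma-\eta}\le\sqrt{n\gamma}-\frac{\sqrt n\,\eta}{2\sqrt2}+(1+\sqrt2)x<R .$$
Hence $P(\Lambda=0)\le8e^{-x^2/2}$. A vector satisfying the full constraints satisfies the truncated ones, so part 1 follows.

2) Let $\mathcal V=\{v:\|v\|\le1,\ \langle e,v\rangle\ge\sqrt{1-\gamma-\eta}\}$, and let $g_\perp$ be the component of $g$ orthogonal to $e$. For any $m$, outside an event of probability at most $4e^{-x^2/2}$,
$$R\le\sqrt{n\gamma}+x,\qquad\|g_\perp\|\ge\sqrt n-2-x,\qquad|\langle g,e\rangle|\le x .$$
The unit vector $v=\sqrt{1-\gamma-\eta}\,e+\sqrt{\gamma+\eta}\,g_\perp/\|g_\perp\|$ then satisfies
$$\langle g,v\rangle\ge\sqrt{n\gamma}+\sqrt n\,\eta/2-2-2x\ge R .$$
Hence $P(\Lambda>0)\le8e^{-x^2/2}$ for every $m$. The subsets of $\mathcal V$ satisfying the truncated constraints are compact and decrease with $m$. Their intersection is therefore nonempty with the stated probability. $\blacksquare$

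**Proof of Lemma 5.** Put
$$r=1/\tau_n,\qquad\kappa=\kappa(n/p),\qquad\eta=n^{-c/8},\qquad q=\lfloor n^{1-c/2}\rfloor .$$
By Lemmas 1 and 2, in both regimes $\kappa$ and $r$ are bounded away from zero, and $r$ is at most a power of $\log n$. Also $p=O(n)$ and $q/p=o(\eta)$. In the stated range of $\lambda$, both $\ell$ and $\omega$ are at most $n^{1/2-c}$.

Condition on the error vector $\epsilon$. We may assume $\sigma/2\le\|\epsilon\|/\sqrt n\le2\sigma$. Set $e=\epsilon/\|\epsilon\|$.

*Step 1: the constraints.* Call $u$ *nearly feasible* if $\|X_j^*u\|\le1$ for at least $p-q$ indices. Apply part 1 of Lemma 11 to every $T$ of size $p-q$ and every grid value $t=i\eta\tau_n$, $1\le i\le1+1/(\kappa\eta)$, with
$$\gamma=1-\kappa(2t/\tau_n-1)-\eta .$$
This choice is allowed by Lemma 1, because $\gamma+\eta\le2$ and $2q/p\le\eta$. The total failure probability is at most $Cp^q\eta^{-1}\exp(-n\eta^2/450)$. It tends to zero, since $q\log p=o(n\eta^2)$.

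For a nearly feasible $u\ne0$, round $1/\|u\|$ up to the grid. This gives
$$\frac{\langle e,u\rangle^2}{\|u\|^2}\le\kappa\Big(\frac{2r}{\|u\|}-1\Big)+4\eta .$$
Beyond the grid the right side exceeds one, so the inequality still holds. Thus every nearly feasible $u$ satisfies
$$\langle e,u\rangle^2\le\kappa r^2-\kappa(\|u\|-r)^2+4\eta\|u\|^2.\tag{8}$$
In particular, $\|u\|\le3r$ for large $n$.

Next apply part 2 of Lemma 11 to all $p$ predictors, with $t=\tau_n$ and $\gamma=1-\kappa$. With high probability there is a vector $u_0$ with
$$\max_j\|X_j^*u_0\|\le1,\qquad\|u_0\|\le r,\qquad\langle e,u_0\rangle\ge r\sqrt{\kappa-\eta}.\tag{9}$$
The remaining steps are deterministic on these events, so they are uniform in $\lambda$ and $S$.

*Step 2: the signal and the quadratic penalty.* Let $B=\sum_{j\in\mathcal A}(\|\beta^j\|+2\omega\|\beta^j\|^2)$, which is $O(n^{1/2-c})$. For $b,x\ge0$, we have $bx\le b+2\omega b^2+\psi(x)/2$. Therefore
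$$J_S(u)\le\langle\epsilon,u\rangle+B-\frac12\sum_{j\notin S}\psi(\|X_j^*u\|).\tag{10}$$
Suppose that $J_S(u)\ge0$ and $\|u\|\le4r$. By (10), the number of $j\notin S$ with $\|X_j^*u\|>1+\eta$ is at most
$$8\omega\eta^{-2}(4r\|\epsilon\|+B)=O(rn^{1-3c/4})=o(q).$$
Hence $u/(1+\eta)$ is nearly feasible, and $\|u\|\le3(1+\eta)r<4r$.

By concavity, $J_S\ge0$ on the segment from $0$ to $u_S$. This segment therefore contains no point of norm $4r$. It follows that $v=u_S/(1+\eta)$ is nearly feasible.

*Step 3: comparison.* By (9) and (10),
$$\langle\epsilon,u_S\rangle+B\ge J_S(u_S)\ge J_S(u_0)\ge\|\epsilon\|r\sqrt{\kappa-\eta}-B-\ell r^2/2 .$$
Since $(B+\ell r^2)/\|\epsilon\|=o(\eta r)$, we obtain $\langle e,v\rangle\ge r\sqrt\kappa-C\eta r$. Substitution in (8) gives $(\|v\|-r)^2\le C\eta r^2$. Thus, for large $n$,
$$\big|\,\|u_S\|/r-1\,\big|\le C\sqrt\eta\le n^{-c/24}.\qquad\blacksquare$$

**Proof of Theorem 6.** Put $s=n^{-c/24}$. Because $\log F$ is concave and nonpositive, its slope on $[3\tau_n/4,\infty)$ is at most $4|\log F(\tau_n/2)|/\tau_n$. In both regimes $|\log F(\tau_n/2)|=O(\log n)$. Hence
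$$F((1+y)\tau_n)/F(\tau_n)\to1\quad\text{uniformly for }|y|\le2s.\tag{11}$$

*A prescribed penalty.* Let $G=\{|\tau_n\|u(\lambda_n)\|-1|\le s\}$, so that $P(G)\to1$. Sum part 1 of Lemma 4 over ordered $k$-tuples of distinct inactive indices. Lemma 5 and (11) give, for each fixed $k$,
$$E\big[N_0(N_0-1)\cdots(N_0-k+1);\,G\big]=(1+o(1))\,\nu_n^k,$$
where $N_0=N_0(\lambda_n)$.

If $\nu_n\to\nu<\infty$, the method of moments gives the Poisson limit for $N_0$. This case occurs only under (R2), where $\tau_n\to0$. Part 2 of Lemma 4 then gives $P(N\ne N_0)\to0$, which proves part 2.

If $\nu_n\to\infty$, the first two moments give $N_0/\nu_n\to1$ in probability. Since $0\le N-N_0\le|\mathcal A|$, we also have $N(\lambda_n)/\nu_n\to1$.

*The whole path.* Suppose that $\nu_n/\log n\to\infty$. It remains to bound $N_{\min}$ from below. By Lemma 5 and (3), with high probability $\|u(\lambda)\|\le(1+s)/\tau_n$ for every $\lambda>0$. Consider the radii $r_i=\sqrt i/n$, $i\ge1$, that do not exceed this bound. There are at most $n^3$ of them.

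Fix $\rho\in(0,1/3)$, and apply part 3 of Lemma 4 at each radius with
$$x=1-s,\qquad k=\lfloor(1-3\rho)\nu_n\rfloor,\qquad l=\lfloor\rho\nu_n\rfloor .$$
By (11), $p_0F(x/r_i)\ge(1-o(1))\nu_n$ uniformly in $i$. The total failure probability is at most $n^3(1-\rho)^l$, which tends to zero. So, with high probability, every path point of norm $r_i$ has more than $k$ indices with $\|X_j^*u\|\le1-s$.

Since $\|X_j\|^2\le\sum_i\|X_i^j\|^2$, Markov's inequality gives
$$P\Big(\max_j\|X_j\|\ge ns\Big)\le\frac{pn^2E\|Z\|^4}{(ns)^4}\to0 .$$

On these events, take any $\lambda>0$. If $\|u(\lambda)\|<1/n$, then every predictor is omitted. Otherwise, let $r_i$ be the largest radius not exceeding $\|u(\lambda)\|$. By Lemma 3, some $\lambda'\ge\lambda$ has $\|u(\lambda')\|=r_i$, and (3) gives $\|u(\lambda)-u(\lambda')\|\le1/n$. Every index with $\|X_j^*u(\lambda')\|\le1-s$ then has $\|X_j^*u(\lambda)\|<1$, and so is omitted at $\lambda$.

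Thus $N_{\min}\ge(1-3\rho)\nu_n$ with high probability. Since $\rho$ is arbitrary, part 1 follows. $\blacksquare$

**Proof of Theorem 7.** We have $\nu_n/p\to F(\tau(\delta))>0$. Part 1 of Theorem 6 gives the convergence, with a limit below one. By Lemma 1, $1-F(\tau(\delta))<\operatorname{df}(\tau(\delta))=\delta$. $\blacksquare$

**Proof of Theorem 8.** If $\theta<\infty$, then (R2) holds, and Lemma 2 gives $\nu_n=p^{1-c_a\theta+o(1)}$. Both assertions follow from Theorem 6.

If $\theta=\infty$, put $\delta'=\min\{n/(2p),\log^2n\}$ and $t=\tau(\delta')$. Then $\delta'/\log p\to\infty$ and $pD(t)/n\le1/2$. Moreover, $1/t$ is at most a power of $\log n$. Apply part 2 of Lemma 11 to all predictors, with $e=\epsilon/\|\epsilon\|$, $\gamma=1/2$ and $\eta=1/4$. For the resulting vector $v$, with high probability,
$$\|Y\|\,\|u(\lambda_n)\|\ge J(u(\lambda_n))\ge J(v/t)\ge\frac{\|\epsilon\|}{2t}-\sum_{j\in\mathcal A}\|\beta^j\|-\frac\ell{2t^2}\ge\frac{\sigma\sqrt n}{3t}.$$
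Since $\|Y\|^2/n$ converges to a constant, $\|u(\lambda_n)\|\ge1/(Ct)$ with high probability. By Lemma 2, $-\log F(Ct)$ is of order $\delta'$, so $pF(Ct)\to0$. Now apply (4). $\blacksquare$

**Proof of Theorem 9.**

1) For large $n$, we have $\omega\ge n^{1/2+c}/2$ and $\ell\le n^{1/2-c}$. With $e=\epsilon/\|\epsilon\|$,
$$\langle Y,e\rangle=(\sigma+o_P(1))\sqrt n,\qquad\sum_j\|X_j^*e\|^2=O_P(n).$$
Since $\psi(x)\le x^2/(4\omega)$,
$$\|Y\|\,\|u(\lambda_n)\|\ge J(n^{c/2}e)\ge(\sigma+o_P(1))\,n^{1/2+c/2}-O_P(\sqrt n).$$
Hence $\|u(\lambda_n)\|\ge n^{c/3}$ with high probability. Keeping $m$ coordinates of $Z$ shows that $F(t)\le C_mt^m$ for every $m$. Thus $pF(n^{-c/3})\to0$, and (4) applies.

2) The coefficients now range over $p$ copies of the Sobolev space $W^{2,2}[0,1]$. Put
$$Q(b)=\frac1n\Big\|\sum_jX_jb^j\Big\|^2+\lambda_{\rm der}\sum_j\|(b^j)''\|^2 .$$
On the $2p$-dimensional subspace of affine coefficients, the design has independent nondegenerate Gaussian rows. It is almost surely injective there, because $n\ge2p$. The second derivatives control $b$ modulo affine functions. Hence $\sqrt Q$ is equivalent to the Sobolev norm.

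At $\lambda=0$, the objective is therefore a constant plus $Q(b-b_0)/2$, where $b_0$ is linear in $Y$. Each linear map $Y\mapsto b_0^j$ is nonzero, since the response $Y=X_j1$ gives the constant function $b_0^j=1$. Given the design, $Y$ has a density, so almost surely every $b_0^j$ is nonzero. Comparing the penalized objective at $\hat\beta(\lambda)$ and at $b_0$ gives $Q(\hat\beta(\lambda)-b_0)=O(\lambda)$ as $\lambda\to0$. The claim follows. $\blacksquare$

**Proof of Theorem 10.** We use the notation of the proof of Lemma 2. Here $d=1/(8t^2)$ and $z_0=4d^2$. The partial fraction expansion of $\tanh$ gives
$$EW(z)=\tfrac12\sqrt z\tanh\sqrt z,\qquad EU(y)=\sqrt y\,\tanh(2d\sqrt y).$$
Write $U(y)=\sqrt y+\zeta(y)$. On $[1/2,2]$, the function $\zeta$ and its first three derivatives differ from those of $\xi$ by $O(e^{-d})$. We enlarge $M$ by this amount, which preserves (6).

On $G$, the equation $U'(\hat y)=1/2$ reads $\sqrt{\hat y}=1/\{1-2\zeta'(\hat y)\}$. Hence $\hat y=1+4\zeta'(1)+O(M^2)$. Expanding once more, with all functions on the right evaluated at $1$, gives
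$$\sqrt{\hat y}=1+2\zeta'+8\zeta'\zeta''+4(\zeta')^2+O(M^3),\qquad\zeta(\hat y)=\zeta+4(\zeta')^2+O(M^3).$$
By (6) and (7),
$$EU(\hat y)=1+8E\xi'(1)^2+8E\{\xi'(1)\xi''(1)\}+O(d^{-3/2}).$$

Let $x_k=(k-\frac12)\pi/(2d)$, so that $w_k(z_0y)=y/(y+x_k^2)$. Riemann sums give
$$E\xi'(1)^2=\frac2{d^2}\sum_k\frac{x_k^4}{(1+x_k^2)^4}\sim\frac4{\pi d}\int_0^\infty\frac{x^4\,dx}{(1+x^2)^4}=\frac1{8d},$$
$$E\{\xi'(1)\xi''(1)\}=-\frac4{d^2}\sum_k\frac{x_k^4}{(1+x_k^2)^5}\sim-\frac8{\pi d}\int_0^\infty\frac{x^4\,dx}{(1+x^2)^5}=-\frac3{32d}.$$
Thus $\operatorname{df}(t)=d\,EU(\hat y)=d+\frac14+o(1)$.

Finally, the Brownian small ball formula (Cameron and Martin, 1944) states that
$$F(t)\sim\frac{4t}{\sqrt\pi}\exp\Big(-\frac1{8t^2}\Big)\qquad\text{as }t\to0 .$$
Therefore $F(\tau(\delta))\sim\sqrt{2/(\pi\delta)}\,e^{1/4-\delta}$ as $\delta\to\infty$. Under the stated scaling, $\nu_n\to\sqrt{2/\pi}\,e^{1/4-x}$. Part 2 of Theorem 6 completes the proof. $\blacksquare$
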